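# Sharp slack thresholds for nearest neighbor sample compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of prototypes classifies a sample *with slack* $\alpha$ if every sample point is more than $\alpha$ times closer to a prototype of its own label than to any prototype of the other label. We determine how much slack makes nearest neighbor condensing tractable in general metric spaces. There are two sharp thresholds, at $\alpha=2$ and $\alpha=3$, and below 2 the problem is as hard as with no slack. Yet every $\alpha>1$ permits efficient sample compression, if a constant number of nearest neighbor rules may be combined. We determine that number up to a logarithmic factor. None of our bounds depends on the dimension or the margin.

## 1 Introduction

A nearest neighbor classifier need not store its whole sample. Hart [17] proposed keeping only a *consistent* subset, one whose nearest neighbor rule labels the sample correctly. A small consistent subset saves memory and search time, and its size bounds the generalization error. Finding the smallest is the Nearest Neighbor Condensing (NNC) problem.

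Gottlieb, Kontorovich and Nisnevitch [15] showed that a net at the scale of the margin is consistent. Its size can be exponential in the doubling dimension, and they proved an almost matching hardness of approximation. In their hard instances, however, the intended solution is only barely correct. A point lies at distance $3$ from a prototype of the right label and $3+\eta$ from one of the wrong label, with $\eta$ infinitesimal. This suggests a question: *if $k$ prototypes classify the sample with room to spare, can we efficiently compress it to about $k$ points, and how much room is needed?*

**Main results.** Suppose that some unknown $k$ of the $n$ sample points classify the sample with slack $\alpha$. Theorems 1–3 establish the following trichotomy.

| Slack | Consistent subset found in polynomial time | Hardness |
|---|---|---|
| $\alpha\ge3$ | size at most $k$ | |
| $2\le\alpha<3$ | size at most $k(1+\ln n)$ | $O(k)$ is NP-hard; $k(\log n)^{1-\varepsilon}$ is quasi-NP-hard |
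| $1\le \alpha<2$ | | as hard as NNC with no promise |

More generally, if the output must have slack $\beta$, as $\beta$-approximate search requires, the thresholds are exactly $\beta+1$ and $2\beta+1$.

The barrier at 2 disappears if we allow several prototype sets. For every $\alpha>1$ we compute in polynomial time $T$ prototype sets, of total size at most $2(k(1+\ln n))^T$, where $T$ depends only on $\alpha$. Comparing the products of the nearest neighbor distances labels the sample correctly (Theorem 4). Two sets suffice once $\alpha$ reaches the golden ratio. For $\alpha=1+\varepsilon$ we use $O(\varepsilon^{-1}\log\varepsilon^{-1})$ sets, and with fewer than a constant times $\varepsilon^{-1}$ sets the problem is hard again (Theorem 5).

**Related work.** Flores-Velazco and Mount [13] introduced condensing with slack, writing $1+\alpha$ for our $\alpha$. They extended the hardness result of [15] to the case $\beta=\alpha$. Their algorithmic guarantees either depend exponentially on the dimension or are relative to the smallest *selective* subset [21], which can have $n-2$ points when $k=2$ (see Section 4). The two algorithms of Theorem 1 are theirs, and we contribute the analysis. We know of no earlier treatment of the case $\beta<\alpha$. Exact and parameterized algorithms are studied in [5, 14], and weighted prototypes in [16].

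Slack resembles the center proximity condition in clustering, where the constants 2 and 3 also appear [2, 3]. Voting over condensed sets was proposed as a heuristic by Alpaydin [1]. The repeated covering in Theorem 4 is in the spirit of Dhagat and Hellerstein's algorithm for decision lists [9], and its deletion step resembles one in [7]. Stacking covering instances, as we do for Theorem 3, was suggested by [8].

**Paper outline.** Section 2 proves the trichotomy. Section 3 treats compression with several prototype sets, and Section 4 gives the consequence for learning.

### 1.1 Preliminaries

**Metric spaces.** The sample $S$ consists of $n$ distinct points of a metric space with distance $\rho$. Each is labeled $+$ or $-$, and both labels occur. Points of equal label are *friends*, and points of opposite label are *enemies*. For $R\subseteq S$, let $f_R(x)$ and $e_R(x)$ be the distances from $x$ to its nearest friend and nearest enemy in $R$. Thus $f_R(x)=0$ for $x\in R$. We write $e(x)=e_S(x)$.

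A graph with positive edge lengths, *truncated at $\Lambda$*, defines the metric $\min\{\Lambda,\text{shortest-path distance}\}$. An edge joining enemies is *hostile*.

**Condensing with slack.** A set $R\subseteq S$ is *$\alpha$-consistent* if it contains both labels and
$$\alpha f_R(x)<e_R(x)\qquad\text{for all }x\in S.$$
Ordinary consistency is the case $\alpha=1$. As in [15], ties count as errors throughout. Let $\mathrm{OPT}_\alpha$ be the least size of an $\alpha$-consistent set.

For rational constants $1\le\beta\le\alpha$, the problem *$(\alpha,\beta)$-NNC* asks for a $\beta$-consistent set. Its approximation ratio is measured against $\mathrm{OPT}_\alpha$. We will use the standard fact that, for a family of at most $n$ sets, the greedy hitting set is within a factor $1+\ln n$ of optimal.

**Implication systems.** An implication system has variables $\mathcal V$, a root $o\in\mathcal V$, and clauses $u\to H$, where $u\in\mathcal V$ and $\emptyset\ne H\subseteq\mathcal V\setminus\{u\}$. A set $W\subseteq\mathcal V$ is *closed* if $o\in W$ and every clause with $u\in W$ has $H\cap W\ne\emptyset$. Let $\mathrm{opt}$ be the least size of a closed set. A clause has length $1+|H|$. Let $\Delta\ge1$ be the least integer bounding, for each variable, the total length of the clauses in which it occurs.

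Some of our statements assume the following case of the *Dense versus Random* conjecture [6, Conjecture 1.4]. For fixed $\delta\in(0,\frac12)$, no randomized polynomial-time algorithm distinguishes, with high probability, $G(N,N^{\delta-1})$ from an arbitrary $N$-vertex graph having a subgraph with $N^\delta$ vertices and average degree $N^{\delta^2/2}$. The next lemma is proved in the Appendix.

**Lemma 1.** *Let $N$ denote the size of an implication system.*

1. *The consistent subsets of a sample that contain a given point are the closed sets of a system computable in polynomial time.*
2. *For every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}$ within $2^{(\log N)^{1-\varepsilon}}$.*
3. *Under Dense versus Random, no polynomial-time algorithm always outputs a number between $\mathrm{opt}$ and $(\Delta\cdot\mathrm{opt}\cdot\log N)^{O(1)}$.*

**Label Cover.** Given a 3SAT formula of length $N$ and an integer $\ell$, one can build the following in time $N^{O(\ell)}$ [12, 20]: a biregular bipartite graph on $U\cup V$, label sets $A$ and $B$, and a map $\pi_{uv}:A\to B$ for each edge. An edge is satisfied if $\pi_{uv}$ takes the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $2^{-\Omega(\ell)}$ fraction.

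A *star* at $v\in V$ is a labeling $\sigma$ of the neighbors of $v$ for which all the labels $\pi_{uv}(\sigma(u))$ coincide. Call their common value $b(\sigma)$. The instance is the $\ell$-fold product of one with degrees at most 5 and at most 7 labels. Let $\Sigma_v$ be the set of stars at $v$ that act coordinatewise, so $|\Sigma_v|\le7^{5\ell}$. For a satisfiable formula, the product labeling of $U$ restricts to a member of $\Sigma_v$ at every $v$.

**Set Cover.** A reduction with *gap $g$* maps a formula to a family $\mathcal F$ covering a universe $Y$, and an integer $k$. If the formula is satisfiable, then $k$ sets cover $Y$. Otherwise at least $gk$ are needed. We use two polynomial-time reductions:

- for every constant $g$, one with gap $g$ and sets of bounded size [22];
- one with gap $\Omega(\log m)$ on formulas of length $m$ [11].

## 2 Near-optimal approximation algorithms

We give the algorithms first, and show in Sections 2.1 and 2.2 that neither threshold can be lowered.

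**Theorem 1.**

1. *If $\alpha\ge\beta+1$, a $\beta$-consistent set of size at most $(1+\ln n)\mathrm{OPT}_\alpha$ can be computed in polynomial time.*
2. *If $\alpha\ge2\beta+1$, one of size at most $\mathrm{OPT}_\alpha$ can be computed in time $O(n^2)$.*

The key is that slack bounds the distance to the unknown prototypes by a quantity we can compute.

**Lemma 2.** *If $R$ is $\alpha$-consistent and $\alpha>1$, then $f_R(x)<e(x)/(\alpha-1)$ for all $x\in S$.*

*Proof.* Let $y$ be a nearest enemy of $x$ in $S$. By the triangle inequality,
$$\alpha f_R(x)<e(x)+f_R(y),\qquad \alpha f_R(y)<e(x)+f_R(x).$$
So $m=\max\{f_R(x),f_R(y)\}$ satisfies $\alpha m<e(x)+m$. ∎

*Proof of Theorem 1.* Let $R^*$ be an optimal $\alpha$-consistent set. Consider the balls $\{p\in S:\rho(x,p)<e(x)/\beta\}$ for $x\in S$. Any set hitting all of them is $\beta$-consistent. If $\alpha\ge\beta+1$, then $R^*$ hits them by Lemma 2, and the greedy algorithm gives part 1.

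For part 2, scan $S$ in increasing order of $e(x)$, and keep $x$ if its ball has not yet been hit. We argue as for $k$-center [18]. Suppose that $x$ is kept before $x'$, and that both have the same nearest friend in $R^*$. Lemma 2 gives
$$\rho(x,x')<\frac{e(x)+e(x')}{2\beta}\le \frac{e(x')}{\beta},$$
so $x'$ would not have been kept. Hence at most $|R^*|$ points are kept. ∎

### 2.1 Hardness below the first threshold

**Theorem 2.** *Let $1\le\beta\le\alpha<\beta+1$.*

1. *A polynomial-time algorithm for $(\alpha,\beta)$-NNC with nondecreasing ratio $g(n)$ yields one for NNC with ratio $O(g(n^{O(1)}))$.*
2. *For every $\varepsilon>0$, achieving ratio $2^{(\log n)^{1-\varepsilon}}$ is NP-hard.*
3. *Under Dense versus Random, no polynomial-time algorithm guarantees size $(\mathrm{OPT}_\alpha\log n)^{O(1)}$.*

The theorem follows from Lemma 1 and the next reduction.

**Lemma 3.** *From an implication system one can build in polynomial time a sample with $\mathrm{OPT}_\alpha=O(\Delta\cdot\mathrm{opt})$, in which every $\beta$-consistent set $R$ efficiently yields a closed set of size at most $|R|/\Delta$.*

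The difficulty is that distances are symmetric. A prototype that forces a nearby enemy into the solution is also forced by it. To obtain one-way implications while preserving slack, we let the distance to the nearest prototype grow gradually along a path.

Put $\Lambda=\beta+1$ and fix a rational $\theta\in(\alpha,\Lambda)$. Define
$$r_0=0,\qquad r_t=(\beta+r_{t-1})/\theta .$$
This sequence increases to $\beta/(\theta-1)$, which exceeds 1 precisely because $\theta<\beta+1$. Let $J\ge1$ be the last index with $r_J<1$. Then
$$\theta r_t=\beta+r_{t-1}\quad(1\le t\le J),\qquad \theta\le\beta+r_J.\tag{1}$$

**Gadgets.** We build a graph, truncated at $\Lambda$, in which all hostile edges have length $\beta$. Points are grouped into *blocks*. Each block has a positive and a negative *hub*, joined by a hostile edge. To *attach* a point to a block is to join it to the hub of the opposite label. A pair of *twins of level $t$* consists of two points of label $(-1)^t$, joined by an edge of length $r_t$. Each gadget creates its own twins.

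1. A *diode* from block $D$ to block $D'$ has twins $z_t\in D$ and $z'_t\in D'$ of level $t$, for $t=1,\dots,J$. Join $z_t$ to $z_{t+1}$ for $t<J$. Attach $z_J$ to $D$. Attach $z_1$ and all the $z'_t$ to $D'$.

2. A *fork* from $D$ to $(D_0,D_1)$ has twins $x_w^0\in D_0$ and $x_w^1\in D_1$ of level $|w|+1$, for every binary word $w$ of length less than $J$. Attach $x^0_\emptyset$ to $D$. For $b\in\{0,1\}$, join $x_w^b$ to $x^b_{wb}$ if $|w|<J-1$, and attach it to $D_b$ otherwise.

**The reduction.** For each variable $v$, create a block $D_v$, and give it $\Delta$ extra points attached to it.

For each clause $u\to\{v_1,\dots,v_m\}$, put $E_1=D_u$. For $i<m$, create new blocks $E'_i,E_{i+1}$ and a fork from $E_i$ to $(E'_i,E_{i+1})$. Put $E'_m=E_m$. For each $i\le m$, add a diode from $E'_i$ to $D_{v_i}$.

Finally, add one *anchor* of each label, and join it by edges of length 1 to all its friends. The one exception is the positive hub of $D_o$, which has no anchor edge.

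**Soundness.** Let $R$ be $\beta$-consistent. If $xy$ is a hostile edge and $y\in R$, then $f_R(x)<1$. The only edges shorter than 1 join twins, and they form a matching. Therefore:

> If $xy$ is hostile and $y\in R$, then $x$ or its twin is in $R$.

Call a block *active* if one of its hubs is in $R$. Hubs and extra points have no twins, so $R$ contains both hubs and all extra points of an active block. For the same reason, a block is active whenever a point attached to it is in $R$.

- *The root is active.* A path from the positive hub of $D_o$ to another positive point uses two hostile edges, and $2\beta\ge\Lambda$. No enemy is farther than $\Lambda$, so this hub must be in $R$.
- *In a diode, if $D$ is active then so is $D'$.* Apply the rule to $z_J,z_{J-1},\dots$ in turn. Either some $z'_t$ is in $R$, or $z_1$ is.
- *In a fork, if $D$ is active then so is $D_0$ or $D_1$.* One of $x^0_\emptyset,x^1_\emptyset$ is in $R$. If $x_w^b\in R$ and $|w|<J-1$, then one of $x_{wb}^0,x_{wb}^1$ is in $R$. We thus reach a point of $R$ attached to $D_0$ or $D_1$.

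It follows that $W=\{v:D_v\text{ is active}\}$ is closed, and $|R|\ge\Delta|W|$.

**Completeness.** Let $W$ be closed. Switch on the blocks $D_v$ for $v\in W$. For each clause with $u\in W$, choose some $v_i\in W$ and switch on $E_1,\dots,E_i$ and $E'_i$. Then in every diode, $D'$ is on whenever $D$ is. In every fork, either all three blocks are off, or $D$ and exactly one of $D_0,D_1$ are on.

Let $R$ consist of the anchors and all points of the blocks that are on. A clause of length $m+1$ creates $O(m)$ points, and they can lie in $R$ only if the clause involves a variable of $W$. Hence $|R|=O(\Delta|W|)$. Define
$$\varphi(x)=\begin{cases}0&\text{if }x\in R,\\ r_t&\text{if }x\notin R\text{ has level }t\text{ and its twin is in }R,\\1&\text{otherwise.}\end{cases}$$
The anchors ensure that $f_R\le\varphi$. Along any edge, $\varphi$ changes by at most the length of the edge, so every path from a point $y$ to $R$ has length at least $\varphi(y)$.

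We claim that
$$\theta\varphi(x)\le\beta+\varphi(y)\qquad\text{for every hostile edge }xy.\tag{2}$$
This is clear when both values are 0 or both are 1. Other values occur in only two situations. In a diode with only $D'$ on, the path from the hub of $D'$ through $z_1,\dots,z_J$ to the hub of $D$ carries the values $r_0,r_1,\dots,r_J,1$. In a fork with $D$ on and $D_b$ off, the hubs of $D$ have value $r_0$, the point $x_w^b$ has value $r_{|w|+1}$, and the hubs of $D_b$ have value 1. So each remaining hostile edge joins consecutive terms of $r_0<\dots<r_J<1$, and (2) follows from (1).

Now take $x\notin R$ and a simple path from $x$ to an enemy in $R$. We show that its length is at least $\theta\varphi(x)$. The path contains a hostile edge, so if it also contains an anchor edge, its length is at least $\Lambda>\theta$. Otherwise there are three cases.

- It begins with a hostile edge. Then (2) applies.
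- It begins with the edge to a twin $x'\notin R$. Then $\varphi(x')=1$ and the next edge is hostile, so (2) applies to $x'$.
- It begins with the edge to a twin in $R$, of level $t$. Then its length is at least $r_t+\beta\ge\theta r_t$.

Since also $\Lambda\ge\theta\varphi(x)$, we obtain $e_R(x)\ge\theta f_R(x)$, and $R$ is $\alpha$-consistent. This proves Lemma 3 and Theorem 2. ∎

### 2.2 Hardness below the second threshold

**Theorem 3.** *Let $1\le\beta\le\alpha<2\beta+1$. Achieving any constant ratio for $(\alpha,\beta)$-NNC is NP-hard. For every $\varepsilon>0$, no polynomial-time algorithm achieves ratio $(\log n)^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

The obvious reduction from Set Cover fails here. Points representing sets must themselves be classified with slack, and the prototypes that do this offer a cheap solution. We instead use many copies of a Set Cover instance, and let Label Cover force any solution to pay for a constant fraction of them.

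**The reduction.** From a formula of length $N$, build a Set Cover instance $(Y,\mathcal F,k)$ with gap $g$. Choose an integer $q\ge2$ with $|Y|\le qk$. From the same formula, build a Label Cover instance with soundness below $1/(2q)$, using $\ell=O(\log q)$.

Let $\mathcal H$ be a universal family of hash functions $B\to[q]$, so that distinct labels collide with probability at most $1/q$. Such a family of polynomial size is standard. Repeat its members equally often so that $|\mathcal H|>|U|$.

Put $\Lambda=2\beta+1$ and $s=2\beta/\Lambda\in[\frac23,1)$. The following graph is truncated at $\Lambda$.

1. The negative points are the pairs $(u,a)\in U\times A$. Those with the same $u$ are pairwise joined by edges of length 1. All remaining points are positive.

2. A *copy* is a triple $c=(v,h,j)\in V\times\mathcal H\times[q]$. It has a *set point* $p_{c,F}$ for each $F\in\mathcal F$. A single anchor is joined to all set points by edges of length 1.

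3. For each $(v,h,b,y)\in V\times\mathcal H\times B\times Y$ there is a *cell*, which belongs to the copy $c=(v,h,h(b))$. It contains two kinds of points:
   - a *sensor* for each $(u,a)$ with $u$ adjacent to $v$ and $\pi_{uv}(a)=b$, joined to the point $(u,a)$ by a hostile edge of length $2\beta$;
   - a *guard* for each $\sigma\in\Sigma_v$ with $b(\sigma)=b$, joined by edges of length $s$ to the cell's sensors for the pairs $(u,\sigma(u))$, and by edges of length $1-s$ to the cell's other guards.

4. Every point of this cell is joined by an edge of length 1 to each $p_{c,F}$ with $y\in F$.

Let $M=|V||\mathcal H|q$ be the number of copies.

**Completeness.** Suppose the formula is satisfiable. Let $\chi:U\to A$ be the product labeling, and let $\sigma_v\in\Sigma_v$ be its restriction at $v$. Call a cell *live* if $b=b(\sigma_v)$. Let $R$ contain the points $(u,\chi(u))$, the anchor, a $k$-cover in every copy, and the guard $\sigma_v$ in every live cell. Then
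$$|R|\le|U|+1+Mk+|V||\mathcal H||Y|\le3Mk .$$

We check that $e_R\ge\Lambda f_R$. Call a sensor *exposed* if its negative neighbor is in $R$. An exposed sensor lies in a live cell and is adjacent to the chosen guard, so $\Lambda f_R\le\Lambda s=2\beta\le e_R$. A guard in a live cell has $\Lambda f_R\le\Lambda(1-s)=1\le e_R$.

Every other point outside $R$ has $f_R\le1$, so it suffices to show that it has $e_R=\Lambda$. A path between enemies that is shorter than $\Lambda$ has exactly one hostile edge and no edge of length 1. It therefore runs from some $(u,a)$ to a sensor for $(u,a)$. It ends there or at an adjacent guard, because $s+(1-s)=1$ and $2s>1$. If its negative end is in $R$, the sensor is exposed, and the positive end is one of the points treated above. If its positive end is in $R$, that end is a chosen guard, so $a=\chi(u)$ and the negative end is in $R$ too. Hence $\mathrm{OPT}_\alpha\le3Mk$.

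**Soundness.** Suppose the formula is unsatisfiable, and let $R$ be $\beta$-consistent. Negative points with different $u$ are at distance $\Lambda$, so for each $u$ we can choose a point $(u,\chi(u))\in R$. Let
$$L_v=\{\pi_{uv}(\chi(u)):u\text{ adjacent to }v\}.$$
At least half of the vertices $v$ have $|L_v|\ge q$. Otherwise, giving each $v$ its most popular label would satisfy a $1/(2q)$ fraction of the edges.

Fix $v$, $h$ and $b\in L_v$, and let $c=(v,h,h(b))$. For every $y\in Y$, the cell $(v,h,b,y)$ has a sensor with $e_R=2\beta$, and hence $f_R<2$. Every point at distance less than 2 from this sensor lies in the same cell or is a set point $p_{c,F}$ with $y\in F$. So the points of $R$ in copy $c$ yield a cover of $Y$, once each cell point is replaced by a set containing its element. Thus $c$ contains at least $gk$ points of $R$.

The number of such copies is $\sum_{v,h}|h(L_v)|$. Let $L$ be a set of exactly $q$ labels. The number $Z_h$ of ordered pairs in $L^2$ with equal hash values has mean less than $2q$. By Cauchy–Schwarz, $|h(L)|\ge q^2/Z_h$, so by convexity $|h(L)|$ has mean at least $q/2$. Hence there are at least $M/4$ such copies, and $|R|\ge Mgk/4$.

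**Parameters.** The two cases differ by a factor $g/12$, and $n\le N^{O(\log q)}\,\mathrm{poly}(|Y|,|\mathcal F|)$.

For constant $g$, use sets of bounded size and let $q$ be that bound. If $|Y|>qk$, the formula is unsatisfiable and we are done. Otherwise the reduction applies and takes polynomial time.

For the second claim, fix a constant $C$. Pad the formula to length $2^{(\log N)^C}$ for the Set Cover reduction only, and take $q=|Y|$. Then $g=\Omega((\log N)^C)$ and $\log n=O((\log N)^{C+1})$. Choosing $C/(C+1)>1-\varepsilon$ completes the proof. ∎

## 3 Compression with arbitrarily small slack

Let $Q_1,\dots,Q_T\subseteq S$ each contain both labels, and write $Q_t^+$ and $Q_t^-$ for their positive and negative parts. Their *product rule* labels a point $x$ by the sign of
$$\prod_{t=1}^T\rho(x,Q_t^-)-\prod_{t=1}^T\rho(x,Q_t^+).$$
Their *majority rule* is correct on $x$ if more than half of the $T$ nearest neighbor rules are. For $T=1$, both are the ordinary nearest neighbor rule.

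**Theorem 4.** *Let $\alpha>1$, let $T$ be the least positive integer with $\alpha^{T-1}(\alpha-1)\ge1$, and let $K=(1+\ln n)\mathrm{OPT}_\alpha$. In polynomial time, with exponent independent of $\alpha$, one can compute:*

1. *$T$ sets of total size at most $2K^T$, whose product rule is correct on $S$;*
2. *$2T-1$ nested sets of size at most $2K^{2T-1}$, whose majority rule is correct on $S$.*

Say that $G\subseteq S$ *protects against* $p$ if $\alpha f_G(x)<\rho(x,p)$ for every enemy $x$ of $p$. Call $G$ a *seed* if $(\alpha-1)f_G(x)<e(x)$ for every $x\in S$. Finding either kind of set inside a given pool $C\subseteq S$ is a hitting set problem with at most $n$ constraints. We run the following algorithm for $k=2,3,\dots$ until it succeeds.

> **Algorithm 1.** Set $C\leftarrow S$ and $K'\leftarrow k(1+\ln n)$.
>
> 1. For each $p\in C$, greedily compute a set $G(p)\subseteq C$ protecting against $p$. If for some $p$ there is none, or $|G(p)|>K'$, delete $p$ from $C$ and restart this step.
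> 2. Greedily compute a seed $Q_1\subseteq C$. Fail if there is none, or if $|Q_1|>K'$.
> 3. For $t=1,\dots,2T-2$, set $Q_{t+1}\leftarrow\bigcup_{p\in Q_t}G(p)$.

*Proof of Theorem 4.* Step 1 restarts at most $n$ times, so the running time is polynomial.

Let $R^*$ be an optimal $\alpha$-consistent set, and consider the run with $k=|R^*|$. The set $R^*$ protects against each of its own points. As long as $R^*\subseteq C$, the greedy algorithm therefore returns $|G(p)|\le K'$ for all $p\in R^*$, so no point of $R^*$ is ever deleted. By Lemma 2, $R^*$ is a seed, and Step 2 succeeds.

The first successful run thus has $K'\le K$ and $|Q_t|\le K^t$. Since $K\ge2$, the first $t$ sets have total size at most $2K^t$.

Fix $x\in S$. If $p$ is its nearest enemy in $Q_t$, then $Q_{t+1}$ contains $G(p)$. Hence
$$f_{Q_1}(x)<\frac{e(x)}{\alpha-1},\qquad f_{Q_{t+1}}(x)<\frac{e_{Q_t}(x)}{\alpha}.\tag{3}$$
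Multiplying these inequalities and using $e(x)\le e_{Q_T}(x)$ gives
$$\prod_{t=1}^Tf_{Q_t}(x)<\frac{e(x)}{(\alpha-1)\alpha^{T-1}}\prod_{t=1}^{T-1}e_{Q_t}(x)\le\prod_{t=1}^Te_{Q_t}(x).$$
This proves part 1.

For part 2, let $R_t=Q_1\cup\dots\cup Q_t$. By (3), $\alpha f_{R_{t+1}}(x)<e_{R_t}(x)$. If $R_t$ errs on $x$, then $e_{R_t}(x)\le f_{R_t}(x)$, so the friend distance drops by a factor $\alpha$ at the next step. It never increases. After $T-1$ errors it is below $e(x)/((\alpha-1)\alpha^{T-1})\le e(x)$, and no further error is possible. So at most $T-1$ of the $2T-1$ rules err on $x$. ∎

### 3.1 Hardness with fewer sets

For $\alpha=1+\varepsilon$, Theorem 4 uses $O(\varepsilon^{-1}\log\varepsilon^{-1})$ sets. We now show that $\Omega(\varepsilon^{-1})$ are needed.

**Theorem 5.** *Fix $T$ and $1\le\alpha<2^{1/(2T+1)}$. Consider the problem of finding $T$ sets whose product rule or majority rule is correct on $S$, where the cost is the size of their union and is compared with $\mathrm{OPT}_\alpha$. Parts 2 and 3 of Theorem 2 hold for this problem.*

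**The reduction.** Take an implication system and add the clauses $v\to\{o\}$ for $v\ne o$. The closed sets are unchanged, and now every nonempty set that is not closed violates a clause. Fix a rational $\theta$ with $\alpha<\theta\le2^{1/(2T+1)}$.

1. For each variable $v$, create *variable points* $v^+$ and $v^-$. The points $o^+$ and $o^-$ are at distance $2/\theta$ from all their other friends.

2. For each sequence of clauses $(u_i\to H_i)_{i=1}^m$ with $0\le m\le T$, create $|\mathcal V|$ positive *test points*. Each is at distance $2\theta^{-2i}$ from $u_i^-$, and at distance $2\theta^{-2i-1}$ from $v^+$ for every $v\in H_i$.

3. Create negative test points in the same way, with signs exchanged.

When several distances are prescribed for a pair, use the smallest. All other distances are 2. Every distance lies in $[1,2]$, so this is a metric, and the sample has polynomial size.

**Completeness.** For closed $W$, let $R=\{v^+,v^-:v\in W\}$. For a test point, let $i$ be the largest index with $u_i\in W$. Put $i=0$ if there is none, and also for a variable point outside $R$. Then $e_R=2\theta^{-2i}$ and $f_R\le2\theta^{-2i-1}$. Hence $\mathrm{OPT}_\alpha\le2\,\mathrm{opt}$.

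**Soundness.** Suppose that $Q_1,\dots,Q_T$ together contain fewer than $\mathrm{opt}$ points. We show that both rules err.

List those sets among $Q_1^+,Q_1^-,\dots,Q_T^+,Q_T^-$ that contain a variable point. We remove them from the list one at a time. The variables represented in the remaining sets form a nonempty set $W$ with $|W|<\mathrm{opt}$, so some clause $u\to H$ has $u\in W$ and $H\cap W=\emptyset$. Remove a set containing $u^+$ or $u^-$, and assign this clause to it.

Name the negative sets $N_1,\dots,N_m$ and the positive sets $P_1,\dots,P_l$, each in *reverse* order of removal. Let $x^+$ be a positive test point for the clauses assigned to $N_1,\dots,N_m$. Let $x^-$ be a negative test point for those assigned to $P_1,\dots,P_l$. Since $\mathrm{opt}\le|\mathcal V|$, we may choose both outside every $Q_t$.

Write $d(x,Q)=\log_\theta(2/\rho(x,Q))$. For $x=x^\pm$, this is 0 on the unlisted sets. Let $\nu_j$ be the number of negative sets removed after $P_j$. For $i>\nu_j$, the set $P_j$ was still present when $N_i$ was removed, so it contains no $v^+$ with $v$ on the right side of the clause assigned to $N_i$. Therefore
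$$d(x^+,N_i)\ge2i,\qquad d(x^+,P_j)\le2\nu_j+1.\tag{4}$$
The symmetric bounds hold for $x^-$, with $\nu'_i$ the number of positive sets removed after $N_i$.

For the product rule to be correct on $x^+$, we need $\sum_jd(x^+,P_j)>\sum_id(x^+,N_i)$. By (4) and its counterpart, correctness on both $x^+$ and $x^-$ requires
$$2\sum_j\nu_j+l-m(m+1)>0\quad\text{and}\quad2\sum_i\nu'_i+m-l(l+1)>0 .$$
But $\sum_j\nu_j+\sum_i\nu'_i=lm$, so the two left sides sum to $-(l-m)^2\le0$.

For the majority rule, fix $t$. If $Q_t^-$ is the first half of $Q_t$ to be removed, then (4) shows that $Q_t$ errs on $x^+$. If $Q_t^+$ is first, then $Q_t$ errs on $x^-$. If neither half is listed, $Q_t$ ties on both. So one of $x^+,x^-$ is misclassified by at least half of the rules.

Every solution therefore costs at least $\mathrm{opt}\ge\mathrm{OPT}_\alpha/2$, and Lemma 1 completes the proof. ∎

## 4 Learning

Now let $S$ be drawn i.i.d. from a distribution on labeled points, and let $\mathrm{err}$ denote generalization error.

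**Corollary 1.** *Fix $\alpha>1$, and let $T$ be as in Theorem 4. Let $h$ be the product rule computed there, and let*
$$d=\sum_{t=1}^T|Q_t|\le2\big((1+\ln n)\,\mathrm{OPT}_\alpha\big)^T .$$
*With probability at least $1-\delta$, whenever $S$ has an $\alpha$-consistent subset and $d<n$,*
$$\mathrm{err}(h)\le\frac{d\ln(Tn)+\ln(n/\delta)}{n-d}.$$
*For $\alpha\ge3$, the same bound holds for the rule of Theorem 1(2) with $\beta=1$, with $T=1$ and $d\le\mathrm{OPT}_\alpha$.*

*Proof.* This is the argument of Littlestone and Warmuth [19]. The rule is determined by $d$ pairs, each a sample index and an index $t$, so there are at most $(Tn)^d$ choices. For a fixed choice, the probability that the rule has error above $\eta$ yet is correct on all unused sample points is at most $\exp(-\eta(n-d))$. Take a union bound over the choices and over $d$. ∎

**Remark.** If $S$ has diameter 1 and margin $\gamma$, then a $(\gamma/\alpha)$-net is $\alpha$-consistent. Hence $\mathrm{OPT}_\alpha\le(2\alpha/\gamma)^{O(\mathrm{ddim}(S))}$, and Corollary 1 recovers the form of the lossless bound in [15].

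It can also be far stronger. Take a matching of hostile edges of length 1, add two anchors at distance 1 from their friends, and truncate at 2. Then $\mathrm{OPT}_\alpha=2$ for every $\alpha<2$, so Theorem 4 stores polylogarithmically many points. A *selective* subset, meaning one with $f_R(x)<e(x)$ for all $x$, must contain all $n-2$ matched points. This includes the net of [15] and the outputs of the two algorithms from [13] used above.

**Open problems.** Our hard instances are general metrics, and the Euclidean thresholds may be lower. We have not treated samples with outliers. Finally, Theorem 5 shows that the number of sets must grow as $\alpha\to1$, but we do not know whether the exponent in the size bound must grow as well.

## A Proof of Lemma 1

**Part 1.** The variables are the sample points, and the given point is the root. For every $x\in S$ and every enemy $p$ of $x$, include the clause
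$$p\to\{p':p'\text{ is a friend of }x\text{ and }\rho(x,p')<\rho(x,p)\}.$$
The right side contains $x$, so it is nonempty. A closed set contains both labels, and the clauses say exactly that $f_R(x)<e_R(x)$ for all $x$.

**Part 2.** Dinur and Safra [10] showed that it is NP-hard to approximate, within $2^{(\log N)^{1-\varepsilon}}$, the least number $\tau$ of true inputs that satisfy a monotone formula of size $N$. Make each gate and input a variable, with the output gate as root. An OR gate $u$ has the clause $u\to\{\text{children of }u\}$. An AND gate $u$ has a clause $u\to\{v\}$ for each child $v$. Each input $u$ has $N$ clauses $u\to\{v\}$, each with a new variable $v$. Then $N\tau\le\mathrm{opt}\le N\tau+N$, and the system has polynomial size.

**Part 3.** A related use of planted dense subgraphs appears in [4]. Suppose an algorithm achieves exponent $C$, and choose $\delta\in(0,\frac12)$ with $3\delta C<1-\delta$. Given a graph on $N$ vertices, answer "dense" if some degree exceeds $2N^\delta$. In the random case this happens with probability $o(1)$.

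Otherwise, color the vertices independently and uniformly with $c=\lceil\ln^2N\rceil$ colors. Repeatedly delete any vertex that has no remaining neighbor of some color. If nothing remains, answer "random". For each remaining $v$ and each color $j$, create the clause
$$v\to\{\text{remaining neighbors of }v\text{ with color }j\}.$$
Then $\Delta=O(N^{2\delta})$. Run the algorithm with every choice of root.

In the dense case, some subgraph has at most $N^\delta$ vertices and minimum degree at least $N^{\delta^2/2}/2$. With high probability each of its vertices sees every color inside it. It then survives the deletions, so $\mathrm{opt}\le N^\delta$ for some root. For that root the algorithm outputs at most $N^{3\delta C}\,\mathrm{polylog}\,N<N^{1-\delta}$.

In the random case, a closed set of $m$ vertices must span at least $cm/2$ edges. For $m\le N^{1-\delta}$, the probability that some $m$ vertices do so is at most
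$$N^m\left(\frac{e\,m\,N^{\delta-1}}{c}\right)^{cm/2}\le\left(N(e/c)^{c/2}\right)^m .$$
These bounds sum to $o(1)$. So with high probability every output exceeds $N^{1-\delta}$, and the two cases are distinguished. ∎
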